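\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\Box$\medskip}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bP}{\mathbb P}
\newcommand{\bA}{\mathbb A}
\newcommand{\bS}{\mathbb S}
\newcommand{\bG}{\mathbb G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}

\begin{document}

\begin{center}
{\Large\textbf{Optimal control of non-stationary second grade fluids with rough controls and slip or no-slip boundary conditions}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
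\end{center}

\begin{abstract}
\noindent The velocity tracking problem for unsteady second grade fluids is studied in a smooth bounded plane domain, with Navier-slip or no-slip conditions and an initial velocity in $W^{2,r}$, $r>2$. We obtain optimal controls, adjoint states in $H^2$ and first order optimality conditions in two regimes. For every viscoelastic parameter $\alpha>0$ and every viscosity $\nu\ge0$, it suffices that the closed convex set of controls be bounded in $L^2(0,T;L^r)$, with curls bounded as measures. For $\nu>0$ and $\alpha$ below a threshold depending on the data, no bound on the curl is needed. If, in addition, the control cost is positive and the target belongs to $L^1(0,T;L^r)$, the control set may even be the whole of $L^2$. In the second regime the optimal values converge to the Navier-Stokes value at the sharp rate $\alpha$. The optimal controls converge at the same rate when the control cost is positive and the limit problem has quadratic growth.\vspace{2mm}\\
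{\bf Key words.} Optimal control, second grade fluid, no-slip condition, pointwise constraints, necessary optimality conditions, Newtonian limit.\vspace{2mm}\\
{\bf AMS Subject Classification.} 49J20, 49K20, 76D55, 76A05.
\end{abstract}

\section{Introduction and main results}

This paper deals with the distributed control of an incompressible second grade fluid in a bounded domain $\Omega\subset\mathbb R^2$. The boundary $\Gamma$ is of class $C^\infty$, and $\Omega$ may be multiply connected. With $I=]0,T[$, $Q=I\times\Omega$ and $\sigma(y)=y-\alpha\Delta y$, the velocity $y$ and the pressure $\pi$ obey
\begin{equation}\label{state}
\left\{\begin{array}{ll}
\partial_t\sigma(y)-\nu\Delta y+\curl\sigma(y)\times y+\nabla\pi=u&\quad\mbox{in } Q,\vspace{1mm}\\
\operatorname{div}y=0&\quad\mbox{in } Q,\vspace{1mm}\\
y(0)=y_0&\quad\mbox{in }\Omega.
\end{array}\right.
\end{equation}
Here $\alpha>0$ is the viscoelastic parameter, $\nu\ge0$ the viscosity and $u$ the control. Plane vectors are embedded in $\mathbb R^3$ when a vector product is taken. On $\Gamma$, with unit normal $n$ and unit tangent $\tau$, we impose either the Navier-slip or the no-slip condition:
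\begin{equation}\label{bc}
y\cdot n=0,\quad (n\cdot Dy)\cdot\tau=0\qquad\mbox{or}\qquad y=0,
\end{equation}
where $Dy=\frac12(\nabla y+\nabla y^\top)$. One of the two is chosen once and for all. We fix $r\in]2,\infty[$ and assume that $y_0\in W^{2,r}(\Omega)$ is divergence free and satisfies (\ref{bc}). Given $y_d\in L^2(Q)$, $\lambda\geq0$ and a nonempty closed convex set $U_{ad}\subset L^2(Q)$, the problem is
$$(P_\alpha)\quad\left\{\begin{array}{ll}
\mbox{minimize}&\displaystyle J(u,y)=\tfrac12\int_Q|y-y_d|^2\,dxdt+\tfrac\lambda2\int_Q|u|^2\,dxdt\vspace{1mm}\\
\mbox{subject to}&u\in U_{ad}\ \mbox{ and }\ y\in L^\infty(I;H^2(\Omega))\mbox{ solves (\ref{state})--(\ref{bc}).}
\end{array}\right.$$
Solutions are meant in the sense of Definition \ref{def_state}.

Global $H^3$ solutions of (\ref{state}) were constructed by Cioranescu and Ouazar \cite{CO84} for the no-slip condition and by Busuioc and Ratiu \cite{BR03} for the slip condition. Both works rely on the transport of $\curl\sigma(y)$, which calls for a square integrable $\curl u$. Solutions in $W^{2,r}$, local in time or for small data, are due to Bresch and Lemoine \cite{BL98}. Rough values of $\curl\sigma(y)$ were treated by Oliver and Shkoller \cite{OS01} in the plane and by Paicu and Raugel \cite{PR13} on the torus. The limit $\alpha\to0$ in the state equation is studied in \cite{I02}, \cite{A16} and \cite{B16}.

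The control problem was first analyzed by Arada and Cipriano \cite[Theorem 1.1]{AC15}. They obtained an optimal pair, an adjoint state in $L^\infty(I;H^2)$ and the variational inequality. They assume the slip condition, a simply connected domain, $\nu>0$, $y_0\in H^3(\Omega)$, and that $u$ and $\curl u$ are bounded in $L^2(Q)$ on $U_{ad}$. Their $H^2$ estimate for the adjoint state uses the slip condition and degenerates exponentially as $\alpha\to0$. Almeida, Chemetov and Cipriano \cite{ACC22} added second order conditions and uniqueness for large $\lambda$, with controls bounded in $L^2(I;H^1)$. The later works on stochastic forcing \cite{CC18}, third grade fluids \cite{TC23} and boundary mixing \cite{K26} also use slip conditions. Steady control problems and their behavior as $\alpha\to0$ are considered in \cite{A15} and \cite{AC15s}.

The $L^2$ bound on $\curl u$ excludes the usual control sets, such as $L^2(Q)$, its balls and the boxes $u_a\le u\le u_b$. It also excludes forces whose tangential component jumps at the edge of an actuator. Our aim is to weaken or remove this bound, for both conditions (\ref{bc}). Let $\bP$ be the Helmholtz projector, $\Pi$ the projection of $L^2(Q)$ onto $U_{ad}$, $\|\cdot\|_\cM$ the total variation of a measure on $\Omega$, and
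$$m(u)=\|\bP u\|_{L^2(I;L^r)}\in[0,\infty].$$
We consider three alternative hypotheses.
\begin{itemize}
\item[(H1)] $\|\curl\sigma(y_0)\|_\cM<\infty$, and $\|u\|_{L^2(Q)}+m(u)+\int_0^T\|\curl u\|_\cM\,dt$ is bounded on $U_{ad}$.
\item[(H2)] $\nu>0$, and $\|u\|_{L^2(Q)}+m(u)$ is bounded on $U_{ad}$.
\item[(H3)] $\nu>0$, $\lambda>0$, $y_d\in L^1(I;L^r)$, and $g\mapsto m(\Pi g)$ is bounded on bounded subsets of $L^2(I;H^2)$.
\end{itemize}
The last requirement holds for $U_{ad}=L^2(Q)$ and for its balls centered at $0$. It also holds for every measurable family of closed convex pointwise constraints $u(t,x)\in\mathcal C(t,x)$ that is satisfied by some $u_0\in L^2(I;L^r)$, because then $|\Pi g|\le|g|+2|u_0|$. This covers one-sided and two-sided bounds, and controls supported in a measurable subset of $Q$.

\begin{theorem}\label{main1}
Under {\rm(H1)}, let $\alpha>0$ and $\nu\ge0$ be arbitrary. Under {\rm(H2)} or {\rm(H3)}, let $0<\alpha\le\alpha_0$, for a suitable $\alpha_0>0$ depending on $\Omega,r,T,\nu,\lambda,y_0,y_d$ and $U_{ad}$. Then, for either condition $(\ref{bc})$, problem $(P_\alpha)$ has a solution. Every solution $(\bar u,\bar y)$ satisfies $m(\bar u)<\infty$ and $\bar y\in C(\bar I;W^{2,r}(\Omega))$. The adjoint equation
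\begin{equation}\label{adj}
\left\{\begin{array}{l}
-\partial_t\sigma(\bar p)-\nu\Delta\bar p-\curl\sigma(\bar y)\times\bar p+\curl\sigma(\bar y\times\bar p)+\nabla\pi=\bar y-y_d\quad\mbox{in }Q,\vspace{1mm}\\
\operatorname{div}\bar p=0\ \mbox{ in }Q,\qquad \bar p\mbox{ satisfies }(\ref{bc}),\qquad\bar p(T)=0
\end{array}\right.
\end{equation}
has a unique solution $\bar p\in C(\bar I;H^2(\Omega))$ with $\partial_t\bar p\in L^2(I;H^1(\Omega))$, and
\begin{equation}\label{vi}
\int_Q(\bar p+\lambda\bar u)\cdot(v-\bar u)\,dxdt\ge0\qquad\mbox{for all }v\in U_{ad}.
\end{equation}
Under {\rm(H2)} or {\rm(H3)}, $\bar y$ and $\bar p$ are bounded in $L^\infty(I;H^1)\cap L^2(I;H^2)$ independently of $\alpha$.
\end{theorem}

Since $\|\bP v\|_{H^1}\le c(\|v\|_{L^2}+\|\curl v\|_{L^2})$, the assumptions of \cite{AC15} imply both (H1) and (H2). Theorem \ref{main1} therefore contains the theorem of \cite{AC15} for every $\alpha>0$. Under (H2) and (H3) the data may be large, but we do not know whether the restriction on $\alpha$ can be removed. Under (H3) we do not assert that every $u\in U_{ad}$ has a state. The minimum is taken over all admissible pairs, and (\ref{vi}) nevertheless holds on the whole of $U_{ad}$.

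The uniform bounds allow a comparison with the Navier-Stokes problem $(P_0)$, in which $\alpha=0$ and the states are the usual strong solutions. Let $\mathcal O$ be its set of optimal controls. Distances are taken in $L^2(Q)$.

\begin{theorem}\label{main2}
Assume {\rm(H2)} or {\rm(H3)}. Let $(\bar u_\alpha,\bar y_\alpha)$ be any solution of $(P_\alpha)$, with adjoint state $\bar p_\alpha$. Then $\mathcal O\neq\emptyset$, and the following holds for $\alpha$ small enough, with $K$ independent of $\alpha$.
\begin{itemize}
\item[\rm(i)] $|\min(P_\alpha)-\min(P_0)|\le K\alpha$.
\item[\rm(ii)] If $\lambda>0$, then $\dist(\bar u_\alpha,\mathcal O)\to0$ as $\alpha\to0$.
\item[\rm(iii)] Let $\lambda>0$. Suppose that, for some $\gamma>0$, $J(u,y)\ge\min(P_0)+\gamma\dist(u,\mathcal O)^2$ for all admissible pairs of $(P_0)$ with $u$ close enough to $\mathcal O$. Then $(P_0)$ has a solution $(\bar u,\bar y)$, possibly depending on $\alpha$, with adjoint state $\bar p$, such that
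$$\|\bar u_\alpha-\bar u\|_{L^2(Q)}+\|\bar y_\alpha-\bar y\|_{L^2(Q)}+\|\bar p_\alpha-\bar p\|_{L^2(Q)}\le K\alpha.$$
\end{itemize}
\end{theorem}
The rates in (i) and (iii) cannot be improved (Remark \ref{sharp}).

The proofs rest on two points. First, the adjoint equation is a transport equation for $\bP\sigma(p)$, up to terms with at most two derivatives of the state. This holds for both boundary conditions and leads to $H^2$ estimates that are uniform in $\alpha$. Second, under (H3) an admissible pair with a rough control can always be replaced by a more regular one of smaller cost. The better control is found by a penalization of Moreau-Yosida type in a negative norm, and the comparison of the costs involves no norm of the rough state.

Section 2 collects the notation and the identities for the nonlinear term. The state equation is solved in Section 3, and its dependence on the control is examined in Section 4. Section 5 concerns the adjoint equation and the expansion of the cost. The two theorems are proved in Section 6.

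\section{Notation and preliminary results}

The norms of $L^q(\Omega)$, $W^{k,q}(\Omega)$ and $L^2(Q)$ are written $\|\cdot\|_q$, $\|\cdot\|_{k,q}$ and $\|\cdot\|_{2,Q}$, and $(\cdot,\cdot)$ is the scalar product of $L^2(\Omega)$. We put $(\nabla y)_{ij}=\partial_jy_i$, $\nabla^\perp=(-\partial_2,\partial_1)$ and
$$s=\tfrac{2+r}2,\qquad\kappa=\tfrac\nu\alpha.$$
Constants $c$ depend only on $\Omega$ and $r$. Constants $C$ may also depend on $\alpha$ and on the data. Constants $K$ may depend on the data and on a radius $\rho$ introduced below, but never on $\alpha$.

Let $H=\bP L^2(\Omega)$ be the orthogonal complement of the gradients, and set $H_q=H\cap L^q(\Omega)$ and $V_1=H\cap H^1(\Omega)$. We take $V=V_1$ in the slip case and $V=H\cap H^1_0(\Omega)$ in the no-slip case, and
$$W=\{z\in V\cap H^2(\Omega)\mid z\mbox{ satisfies (\ref{bc})}\},\qquad Y=W\cap W^{2,r}(\Omega).$$
The projector $\bP$ is bounded in $H^1$ and in $L^q$, $1<q<\infty$. We define
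$$a(z,\phi)=2(Dz,D\phi),\qquad\langle z,\phi\rangle_\alpha=(z,\phi)+\alpha a(z,\phi),\qquad|z|_\alpha^2=\langle z,z\rangle_\alpha,$$
and, on $W$, the operators $\bA=-\bP\Delta$ and $\bS=\bP\sigma=\Id+\alpha\bA$. Then $(\bA z,\phi)=a(z,\phi)$ for $z\in W$ and $\phi\in V$. By Korn's inequality, $\|z\|_{H^1}^2\le c(\|z\|_2^2+a(z,z))$. The eigenfunctions of $\bA$ are smooth and span a dense subspace of $W$.

We use the following result of Shibata and Shimada \cite{SS07}, valid for both conditions (\ref{bc}). For $1<q<\infty$, $\beta>0$ and $f\in L^q(\Omega)$, the system $z-\beta\Delta z+\nabla\pi=f$, $\operatorname{div}z=0$, (\ref{bc}) has a unique solution $z\in W^{2,q}(\Omega)$, and
\begin{equation}\label{stokes}
\|z\|_{2,q}\le C(\Omega,q,\beta)\|f\|_q.
\end{equation}
In particular, $\bS$ is an isomorphism from $W\cap W^{2,q}$ onto $H_q$ for $q\in\{2,s,r\}$. Taking $\beta=1$ and using $\alpha(z+\bA z)=\bS z-(1-\alpha)z$, we get for these $q$
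\begin{equation}\label{stokes2}
\|z\|_{H^2}\le c(\|z\|_2+\|\bA z\|_2),\qquad\alpha\|z\|_{2,q}\le c(\|\bS z\|_q+\|z\|_q)\quad\mbox{if }\alpha\le1.
\end{equation}
Hence, uniformly in $\alpha\le1$, the quantity
$$E(z)=|z|_\alpha^2+a(z,z)+\alpha\|\bA z\|_2^2$$
is equivalent to $\|z\|_{H^1}^2+\alpha\|z\|_{H^2}^2$.

Finally, let $b(\phi,z,y)=(\phi\cdot\nabla z,y)$ and $[\phi,y]=\phi\cdot\nabla y-y\cdot\nabla\phi$. For smooth $z$ and smooth $y,\phi\in V_1$ we have $(\curl\sigma(z)\times y,\phi)=(\sigma(z),[\phi,y])$. The next lemma says that the bracket preserves the boundary conditions. This fact underlies the geometric approach of \cite{S00}; see also \cite[Lemma 5.1]{AC15}.

\begin{lemma}\label{bracket}
If $y\in H\cap W^{1,4}(\Omega)$ and $\phi\in V_1$, then $[\phi,y]\in H$. If $y,p\in W$, then $[p,y]\in V$. If moreover $y$ and $p$ are smooth, then $[p,y]\in W$.
\end{lemma}
\begin{proof}
For a smooth scalar $\chi$, $([\phi,y],\nabla\chi)=-(y,\nabla^2\chi\,\phi)+(\phi,\nabla^2\chi\,y)=0$, which is the first assertion. If $y,p\in W$, then $[p,y]\in H^1$, and its trace vanishes when those of $y$ and $p$ do. This gives the second assertion, and the third in the no-slip case.

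In the slip case, extend $n$ and $\tau$ smoothly near $\Gamma$. The Lie derivative $\mathcal L_ph=p\cdot\nabla h+h\nabla p+\nabla p^\top h$ of a symmetric tensor field $h$ satisfies
\begin{equation}\label{lie}
(\mathcal L_ph)(n,\tau)=p\cdot\nabla\big(h(n,\tau)\big)-h([p,n],\tau)-h(n,[p,\tau]).
\end{equation}
Suppose that $h(n,\tau)=0$ on $\Gamma$. Since $p$ and $[p,\tau]$ are tangent to $\Gamma$, the first and third terms on the right vanish there. For $h=\Id$ we have $\mathcal L_ph=2Dp$, so (\ref{lie}) and the slip condition show that $[p,n]$ is normal to $\Gamma$. Thus the second term also vanishes for every such $h$. In particular $(\mathcal L_pDy)(n,\tau)=0$ on $\Gamma$, and likewise $(\mathcal L_yDp)(n,\tau)=0$. Applying $\mathcal L_{[p,y]}=\mathcal L_p\mathcal L_y-\mathcal L_y\mathcal L_p$ to $\Id$ gives $D[p,y]=\mathcal L_pDy-\mathcal L_yDp$, which completes the proof.
\end{proof}

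Consequently $\sigma(z)$ may be replaced by $\bS z$ in front of a bracket. We write
$$N(z,y)=(\bS z,[z,y])$$
and give a version of \cite[Lemma 4.2]{AC15} that requires only two derivatives of $y$.

\begin{lemma}\label{lemN}
For $y,z\in W$,
\begin{align}
|N(z,y)|&\le c\|y\|_{H^1}\|z\|_2\|z\|_{H^1}+c\alpha\|y\|_{2,s}\|z\|_{H^1}^2,\label{N1}\\
|N(z,y)|&\le c(1+\alpha)\|y\|_{H^2}\|z\|_{H^1}^{3/2}\|z\|_{H^2}^{1/2}.\label{N2}
\end{align}
\end{lemma}
\begin{proof}
Since $[z,y]\in V$, we have $N(z,y)=b(z,y,z)+2\alpha(Dz,D[z,y])$. The only term of $D[z,y]$ containing second derivatives of $z$ is $-y\cdot\nabla Dz$, and it is orthogonal to $Dz$. Hence
$$|N(z,y)|\le c\|\nabla y\|_2\|z\|_4^2+c\alpha\int_\Omega\big(|\nabla y||\nabla z|^2+|\nabla^2y||z||\nabla z|\big)dx.$$
By the H\"older and Sobolev inequalities, the integral is bounded by $c\|y\|_{2,s}\|z\|^2_{H^1}$, and also by $c\|y\|_{H^2}\|z\|_{1,4}\|z\|_{H^1}$. We conclude with $\|f\|_4^2\le c\|f\|_2\|f\|_{H^1}$.
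\end{proof}

The following cyclic identity is the basis of our treatment of the adjoint equation. The cancellation of the third derivatives of $y$ in its proof appears in \cite[Lemma 5.3]{AC15}.

\begin{lemma}\label{cyclic}
For $y,p,z\in W$,
\begin{equation}\label{cyc}
(\bS z,[p,y])+(\bS y,[p,z])+(\bS p,[z,y])=(R(y,p),z),
\end{equation}
where $R=R_0+\alpha R_1$, $R_0(y,p)=\nabla y^\top p-\nabla p^\top y$ and
$$R_1(y,p)=\nabla p^\top\Delta y-\nabla y^\top\Delta p+\Delta y\cdot\nabla p-\Delta p\cdot\nabla y+2\sum_{k=1}^2[\partial_ky,\partial_kp].$$
Moreover, for $q\in\{2,s\}$,
\begin{equation}\label{R}
\|R_0\|_2\le c\|y\|_{H^2}\|p\|_{H^1},\qquad\|R_0\|_s\le c\|y\|_{H^2}\|p\|_{H^2},\qquad\|R_1\|_q\le c\|y\|_{2,s}\|p\|_{2,q}.
\end{equation}
\end{lemma}
\begin{proof}
We have $|R_1|\le c(|\nabla y||\nabla^2p|+|\nabla^2y||\nabla p|)$, and (\ref{R}) follows from the Sobolev embeddings. Both sides of (\ref{cyc}) are continuous on $W^3$, so we may take $y,p,z$ smooth. Then $[p,y]\in W$, and the symmetry of $\bS$ gives
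$$(\bS z,[p,y])=(z,\sigma([p,y]))=\Big(z,\,p\cdot\nabla\sigma(y)-y\cdot\nabla\sigma(p)+\alpha\Big(\Delta y\cdot\nabla p-\Delta p\cdot\nabla y+2\sum_k[\partial_ky,\partial_kp]\Big)\Big).$$
Integration by parts also gives
$$(\bS y,[p,z])=-\big(z,\,p\cdot\nabla\sigma(y)+\nabla p^\top\sigma(y)\big),\qquad(\bS p,[z,y])=\big(z,\,y\cdot\nabla\sigma(p)+\nabla y^\top\sigma(p)\big).$$
The sum of these three identities is (\ref{cyc}).
\end{proof}

\section{State equation}

\begin{definition}\label{def_state}
Let $u\in L^2(Q)$. A solution of $(\ref{state})$--$(\ref{bc})$ is a function $y\in L^\infty(I;W)\cap H^1(I;V)$ such that $y(0)=y_0$ and, for almost every $t$,
\begin{equation}\label{weak}
\langle\partial_ty,\phi\rangle_\alpha+\nu a(y,\phi)+(\bS y,[\phi,y])=(u,\phi)\qquad\mbox{for all }\phi\in V.
\end{equation}
\end{definition}
The same definition is used on subintervals. The choice $\phi=y$ shows that every solution satisfies
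\begin{equation}\label{energy}
|y(t)|_\alpha^2+\nu\int_0^ta(y,y)\,dt'\le2\big(|y_0|_\alpha+\sqrt T\|u\|_{2,Q}\big)^2.
\end{equation}
Both the state and the adjoint state will be obtained from the linear transport problem
\begin{equation}\label{T}
\tfrac d{dt}(v,\phi)+\kappa(v,\phi)+(v,[\phi,y])=(g,\phi)\quad\mbox{for all }\phi\in V_1,\qquad v(0)=v_0.
\end{equation}
Its test space is $V_1$ for both boundary conditions. We put $\Lambda(t)=\int_0^t\|\nabla y\|_\infty dt'$ and recall that
$$\|\curl v\|_\cM=\sup\{(v,\nabla^\perp\chi)\mid\chi\in C^1_c(\Omega),\ |\chi|\le1\}.$$
This quantity is unchanged when $v$ is replaced by $\bP v$.

\begin{lemma}\label{transport}
Let $y\in C(\bar I;H\cap C^1(\bar\Omega))$, $q\in\{2,s,r\}$, $v_0\in H_q$ and $g\in L^1(I;H_q)$. Problem $(\ref{T})$ has exactly one weakly continuous solution $v:\bar I\to H$. It belongs to $C(\bar I;H_q)$, its norms in $L^2$ and $L^q$ are absolutely continuous, and
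\begin{align}
&\tfrac12\tfrac d{dt}\|v\|_2^2+\kappa\|v\|_2^2+b(v,y,v)=(g,v),\label{T1}\\
&\tfrac d{dt}\|v\|_q+\kappa\|v\|_q\le c\|\nabla y\|_\infty\|v\|_q+\|g\|_q,\label{T2}\\
&\|\curl v(t)\|_\cM\le\|\curl v_0\|_\cM+\int_0^t\|\curl g\|_\cM\,dt'.\label{T3}
\end{align}
\end{lemma}
\begin{proof}
{\it Step 1. Existence.} Let $X_{t,t'}$ be the flow of $y$ from time $t'$ to time $t$. It is a measure preserving $C^1$ diffeomorphism of $\bar\Omega$. The operators
$$\mathcal T(t,t')w=(\nabla X_{t',t})^\top\,w\circ X_{t',t}$$
are uniformly bounded and strongly continuous in $L^q$. A change of variables gives
\begin{equation}\label{dual}
(\mathcal T(t,t')w,\phi)=\big(w,(\nabla X_{t,t'})^{-1}\phi\circ X_{t,t'}\big).
\end{equation}
For $\phi\in C^1(\bar\Omega)$, the $t$-derivative of $(\nabla X_{t,t'})^{-1}\phi\circ X_{t,t'}$ is $-(\nabla X_{t,t'})^{-1}[\phi,y]\circ X_{t,t'}$. Hence $\frac d{dt}(\mathcal Tw,\phi)=-(\mathcal Tw,[\phi,y])$, and by density this holds for $\phi\in H^1$. If $\phi\in V_1$, both $\phi$ and $[\phi,y]$ lie in $H$. It follows that
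\begin{equation}\label{duhamel}
v(t)=e^{-\kappa t}\bP\mathcal T(t,0)v_0+\int_0^te^{-\kappa(t-t')}\bP\mathcal T(t,t')g(t')\,dt'
\end{equation}
is a solution in $C(\bar I;H_q)$. Since $\det\nabla X=1$, we have $(\nabla X)^{-1}(\nabla^\perp\chi)\circ X=\nabla^\perp(\chi\circ X)$. By (\ref{dual}), $\mathcal T$ preserves $\|\curl\cdot\|_\cM$, which gives (\ref{T3}).

{\it Step 2. Estimates and uniqueness.} Let $v$ be a weakly continuous solution. Take $\phi\in C_c^\infty(\Omega)$ and write $\phi=\bP\phi+\nabla\chi$. Since $v$ is orthogonal to $\nabla(y\cdot\nabla\chi)$, we have $(v,y\cdot\nabla\nabla\chi)=-(v\cdot\nabla y,\nabla\chi)$. Therefore
$$(v,[\bP\phi,y])=-(v,y\cdot\nabla\phi)+(\mathcal Bv,\phi),\qquad\mathcal Bv=\bP(\nabla y^\top v)-(\Id-\bP)(v\cdot\nabla y).$$
Testing (\ref{T}) with $\bP\phi$ shows that $\partial_tv+y\cdot\nabla v+\kappa v=g-\mathcal Bv$ in $\mathcal D'(Q)$. Now use the $C^1$ test functions $\omega(t)\,\phi\circ X_{0,t}$, with $\omega\in C_c^\infty(I)$. We find that $v^\sharp(t)=v(t)\circ X_{t,0}$ is absolutely continuous in $L^2$ and that
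$$\partial_tv^\sharp+\kappa v^\sharp=(g-\mathcal Bv)\circ X_{t,0}.$$
As the flow preserves the measure and $(\mathcal Bv,v)=b(v,y,v)$, we obtain (\ref{T1}), and hence uniqueness. Thus $v$ is given by (\ref{duhamel}), and the last equation holds in $L^q$. The bound $\|\mathcal Bv\|_q\le c\|\nabla y\|_\infty\|v\|_q$ gives (\ref{T2}).
\end{proof}

\begin{lemma}\label{H2id}
Let $y\in C(\bar I;Y)$, $G\in L^2(Q)$ and $\zeta\in C(\bar I;W)$. Suppose that $\bS\zeta$ solves $(\ref{T})$ with $g=\bP G+\kappa\zeta$. Then $\zeta\in H^1(I;V)$,
\begin{equation}\label{zeta}
\langle\partial_t\zeta,\phi\rangle_\alpha+\nu a(\zeta,\phi)+(\bS\zeta,[\phi,y])=(G,\phi)\qquad\mbox{for all }\phi\in V,
\end{equation}
and
\begin{align}
\tfrac12\tfrac d{dt}E(\zeta)+\nu a(\zeta,\zeta)+\nu\|\bA\zeta\|_2^2&=(G,\zeta+\bA\zeta)-N(\zeta,y)-b(y,\zeta,\bA\zeta)\nonumber\\
&\quad-b(\bA\zeta,y,\zeta)-\alpha b(\bA\zeta,y,\bA\zeta).\label{Eid}
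\end{align}
\end{lemma}
\begin{proof}
For $\phi\in V$ we have $(\bS\zeta,\phi)=\langle\zeta,\phi\rangle_\alpha$, and $\kappa(\bS\zeta-\zeta)=\nu\bA\zeta$. This gives (\ref{zeta}), and $\partial_t\zeta\in L^2(I;V)$ by the Riesz theorem. Taking $\phi=\zeta$, and writing (\ref{T1}) for $v=\bS\zeta$, we get
\begin{align*}
\tfrac12\tfrac d{dt}|\zeta|_\alpha^2+\nu a(\zeta,\zeta)+N(\zeta,y)&=(G,\zeta),\\
\tfrac12\tfrac d{dt}\|\bS\zeta\|_2^2+\nu a(\zeta,\zeta)+\nu\alpha\|\bA\zeta\|_2^2+b(\bS\zeta,y,\bS\zeta)&=(G,\zeta+\alpha\bA\zeta).
\end{align*}
Observe that $\|\bS\zeta\|_2^2-|\zeta|^2_\alpha=\alpha a(\zeta,\zeta)+\alpha^2\|\bA\zeta\|_2^2$ and
$$b(\bS\zeta,y,\bS\zeta)-N(\zeta,y)=\alpha b(\bA\zeta,y,\bS\zeta)+\alpha b(y,\zeta,\bA\zeta).$$
To obtain (\ref{Eid}), subtract the first identity from the second, divide by $\alpha$, and add the first.
\end{proof}

Let $\cU=\{u\in L^2(Q)\mid m(u)<\infty\}$. Local solutions are constructed by a fixed point argument, in the spirit of \cite{BL98} and \cite{PR13}.

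\begin{proposition}\label{local}
For $u\in\cU$ there are a maximal interval $I_u\subset\bar I$ containing $0$ and a function $y=y_u\in C(I_u;Y)$ with the following property: on each $[0,t]\subset I_u$, $\bS y$ solves $(\ref{T})$ with $v_0=\bS y_0$ and $g=\bP u+\kappa y$. In particular $y$ solves $(\ref{state})$--$(\ref{bc})$ on these intervals. Moreover
\begin{equation}\label{growth}
\|y(t)\|_{2,r}\le Ce^{c\Lambda(t)}\big(1+\|u\|_{2,Q}+m(u)\big).
\end{equation}
If $\|y\|_{2,r}$ is bounded on $I_u$, then $I_u=\bar I$.
\end{proposition}
\begin{proof}
Let $L=1+\|\bS y_0\|_r+\|\bP u\|_{L^1(I;L^r)}$. The set
$$\mathcal K=\{y\in C([0,T_1];C^1(\bar\Omega))\mid y(t)\in Y\mbox{ and }\|\bS y(t)\|_r\le2L\mbox{ for all }t\}$$
is closed and convex. For $y\in\mathcal K$, let $v$ solve (\ref{T}) with $v_0=\bS y_0$ and $g=\bP u+\kappa y$, and put $\Phi(y)=\bS^{-1}v$. By (\ref{T2}), $\|v(t)\|_r\le e^{CLT_1}(L+CLT_1)$. Hence $\Phi(\mathcal K)\subset\mathcal K$ for some $T_1>0$ that depends on $y_0$ and $u$ only through an upper bound for $L$.

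By (\ref{T}), $\partial_t\Phi(y)$ is bounded in $L^2(0,T_1;V)$. Since $Y$ is compactly embedded in $C^1(\bar\Omega)$, the set $\Phi(\mathcal K)$ is relatively compact. Suppose that $y_k\to y$ in $\mathcal K$ and that $\Phi(y_k)\to\zeta$ along a subsequence. Then $\bS\Phi(y_k)(t)\rightharpoonup\bS\zeta(t)$ in $L^r$ for all $t$, so $\bS\zeta$ is a weakly continuous solution of the problem that defines $\Phi(y)$. Thus $\zeta=\Phi(y)$, and $\Phi$ is continuous.

Schauder's theorem gives a fixed point, which solves (\ref{weak}) by Lemma \ref{H2id}. The construction can be restarted with a uniform time step as long as $\|y\|_{2,r}$ is bounded. Estimate (\ref{growth}) follows from (\ref{T2}), because $\|y\|_r\le C|y|_\alpha$ is controlled by (\ref{energy}).
\end{proof}

The solution $y_u$ is unique by Proposition \ref{stab}(i) below, whose proof uses only Lemma \ref{lemN}. We call $u\in\cU$ {\it regular} if $I_u=\bar I$. The next two propositions give sufficient conditions. The first combines the transport of a measure, as in \cite{OS01}, with a logarithmic estimate of Beale-Kato-Majda type \cite{BKM84}.

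\begin{proposition}\label{globalH1}
Let $\alpha>0$ and $\nu\ge0$, and assume {\rm(H1)}. Then every $u\in U_{ad}$ is regular, and the corresponding states are bounded in $C(\bar I;Y)$.
\end{proposition}
\begin{proof}
Let $y=y_u$ and $v=\bS y$. The constants below are independent of $u\in U_{ad}$ and $t\in I_u$. By (\ref{energy}) and (\ref{T3}), $\|y\|_{H^1}+\|\curl v\|_\cM\le C$.

Write $v=\nabla^\perp\psi+h$, where $\psi\in H^1_0(\Omega)$ and $\Delta\psi=\curl v$. The gradient of the Dirichlet Green function is bounded by $c|x-\xi|^{-1}$, so $\|\nabla\psi\|_{L^{2,\infty}}\le C$, where $L^{2,\infty}$ is the weak $L^2$ space. The field $h\in H$ is curl free. Such fields are smooth and form a finite dimensional space, on which $\|\bS^{-1}\cdot\|_2$ is a norm. By (\ref{stokes}) with $q=\frac32$,
$$\|h\|_\infty\le C\|y-\bS^{-1}\nabla^\perp\psi\|_2\le C.$$
Thus $\|v\|_{L^{2,\infty}}\le C$. Real interpolation of (\ref{stokes}) between $q=\frac32$ and $q=r$ gives $\|\nabla^2y\|_{L^{2,\infty}}\le C$.

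We now use Sobolev's pointwise inequality
$$|\nabla y(x)|\le c\|\nabla y\|_2+c\int_\Omega\frac{|\nabla^2y(\xi)|}{|x-\xi|}\,d\xi.$$
For $0<\varepsilon<1$, the region $|x-\xi|<\varepsilon$ contributes at most $c\varepsilon^{1-2/r}\|y\|_{2,r}$. Each dyadic annulus around $x$ contributes at most $c\|\nabla^2y\|_{L^{2,\infty}}$. Choosing $\varepsilon^{1-2/r}=(2+\|y\|_{2,r})^{-1}$, we obtain
$$\|\nabla y\|_\infty\le C\log(2+\|y\|_{2,r}).$$
With (\ref{growth}) this yields $\Lambda'\le C(1+\Lambda)$. Hence $\Lambda$ and $\|y\|_{2,r}$ are bounded.
\end{proof}

For the second condition we introduce the bounded closed convex subsets of $L^2(Q)$
$$B_{\alpha,\rho}=\{u\in\cU\mid\|u\|_{2,Q}\le\rho,\ m(u)\le\alpha^{-1/2}\}.$$
The idea of comparing $\|\nabla y\|_\infty$ with the damping rate $\nu/\alpha$ is used by Busuioc \cite{B16} for unforced $H^3$ solutions. Uniform bounds for the state under the slip condition were obtained by Arada \cite{A16}. What matters below is that the constants do not depend on $m(u)$. The symbol $\alpha_1\in]0,1]$ stands for a threshold depending on $\rho$ and on the data. It will be decreased finitely many times.

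\begin{proposition}\label{globalH2}
Let $\nu>0$ and $\rho>0$, and define $\theta\in]0,\frac12[$ by $\frac1s=\theta+\frac{1-2\theta}r$. If $\alpha\le\alpha_1$, every $u\in B_{\alpha,\rho}$ is regular, and $y=y_u$ satisfies
\begin{equation}\label{unif}
\sup_IE(y)+\|y\|_{L^2(I;H^2)}^2\le K,\qquad\alpha\sup_I\|y\|_{2,r}\le K,\qquad\alpha\sup_I\|y\|_{2,s}\le K\alpha^\theta.
\end{equation}
\end{proposition}
\begin{proof}
Let $\eta>0$ be a small number depending only on $\Omega,r,\nu$. For small $\alpha$ we have $\alpha\|y_0\|_{2,s}<\eta$. Consider an interval $[0,t_1]\subset I_u$ on which $\alpha\|y\|_{2,s}\le\eta$, so that $\alpha\|\nabla y\|_\infty\le c\eta$. We prove (\ref{unif}) on this interval, with $K$ independent of $t_1$.

{\it Step 1. Estimate of $E(y)$.} We use (\ref{Eid}) with $\zeta=y$ and $G=u$. Here $N(y,y)=b(\bA y,y,y)=0$, while
$$|b(y,y,\bA y)|\le c\|y\|_2^{1/2}\|y\|_{H^1}\|y\|_{H^2}^{3/2},\qquad\alpha|b(\bA y,y,\bA y)|\le c\eta\|y\|_{H^2}^2.$$
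For small $\eta$, (\ref{stokes2}) and Young's inequality give
$$\tfrac d{dt}E(y)+\tfrac\nu c\|y\|_{H^2}^2\le K\|u\|_2^2+K\big(1+\|y\|_2^2\|y\|_{H^1}^2\big)E(y).$$
By (\ref{energy}), the time integral of $\|y\|_2^2\|y\|_{H^1}^2$ is at most $K$. Gronwall's lemma gives the first bound.

{\it Step 2. Estimate in $W^{2,r}$.} For small $\eta$, (\ref{T2}) implies
$$\tfrac d{dt}\|\bS y\|_r+\tfrac\kappa2\|\bS y\|_r\le\|\bP u\|_r+\kappa\|y\|_r.$$
Integrating and using the Cauchy-Schwarz inequality, we find
$$\|\bS y(t)\|_r\le\|\bS y_0\|_r+\kappa^{-1/2}m(u)+2\sup_{[0,t_1]}\|y\|_r\le K,$$
because $\kappa^{-1/2}m(u)\le\nu^{-1/2}$. The second bound follows from (\ref{stokes2}).

{\it Step 3. Conclusion.} By interpolation,
$$\alpha\|y\|_{2,s}\le c(\alpha\|y\|_{H^2})^{2\theta}(\alpha\|y\|_{2,r})^{1-2\theta}\le K\alpha^\theta.$$
Choose $\alpha_1$ with $K\alpha_1^\theta\le\eta/2$. By continuity, $\alpha\|y\|_{2,s}$ never reaches $\eta$. The bounds thus hold on $I_u$, and $I_u=\bar I$.
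\end{proof}

\section{Analysis of the control-to-state mapping}

We now compare two states, only one of which needs to lie in $Y$. Let
$$\bG=(\Id+\bA)^{-1}\bP,\qquad|w|_*^2=\int_0^T(\bG w,w)\,dt.$$
The operator $\bG$ is symmetric and nonnegative in $L^2(\Omega)$, and bounded from $L^2(\Omega)$ into $H^2(\Omega)$.

\begin{proposition}\label{stab}
Let $y$ and $\tilde y$ solve $(\ref{state})$--$(\ref{bc})$ on $[0,t_1]$, with controls $u$ and $u+w$ in $L^2(Q)$, and put $\delta=\tilde y-y$.
\begin{itemize}
\item[\rm(i)] If $y\in L^\infty(0,t_1;Y)$, then $\sup_{[0,t_1]}\|\delta\|_{H^1}\le C\|w\|_{2,Q}$. The constant depends only on $\Omega,r,\alpha,T$ and a bound for $\|y\|_{2,r}$.
\item[\rm(ii)] If $\nu>0$, $\alpha\le\alpha_1$, $u\in B_{\alpha,\rho}$ and $t_1=T$, then $\|\delta\|_{L^2(I;H^1)}\le K|w|_*$.
\end{itemize}
\end{proposition}
\begin{proof}
Subtracting the two equations gives, for $\phi\in V$,
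\begin{equation}\label{diff}
\langle\partial_t\delta,\phi\rangle_\alpha+\nu a(\delta,\phi)+(\bS\delta,[\phi,y])+(\bS y+\bS\delta,[\phi,\delta])=(w,\phi).
\end{equation}
With $\phi=\delta$ this becomes
$$\tfrac12\tfrac d{dt}|\delta|_\alpha^2+\nu a(\delta,\delta)=(w,\delta)-N(\delta,y).$$
Assertion (i) follows from (\ref{N1}) and Gronwall's lemma.

In case (ii), $y=y_u$ by (i). Since $(w,\delta)=(\bG w,\delta)+a(\bG w,\delta)$, estimates (\ref{N1}) and (\ref{unif}) bound the right-hand side by
$$c(\bG w,w)^{1/2}\|\delta\|_{H^1}+K\|\delta\|_2\|\delta\|_{H^1}+K\alpha^\theta\|\delta\|_{H^1}^2.$$
For small $\alpha_1$, the Korn and Young inequalities give $\frac d{dt}|\delta|^2_\alpha+\frac\nu c\|\delta\|_{H^1}^2\le K(\bG w,w)+K|\delta|_\alpha^2$. Gronwall's lemma applies again.
\end{proof}

\begin{proposition}\label{open}
Let $\alpha>0$, $\nu\ge0$, let $u$ be regular and let $w\in\cU$. For $|\varepsilon|$ small, $u+\varepsilon w$ is regular and its state is bounded in $C(\bar I;Y)$ independently of $\varepsilon$.
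\end{proposition}
\begin{proof}
Put $y^\varepsilon=y_{u+\varepsilon w}$ for $|\varepsilon|\le1$, and $L=1+\max_{\bar I}\|\nabla y_u\|_\infty$. Consider an interval $[0,t_1]$ on which $\|\nabla y^\varepsilon\|_\infty\le L$. There, (\ref{growth}) and Proposition \ref{stab}(i) give $\|y^\varepsilon\|_{2,r}\le C$ and $\|y^\varepsilon-y_u\|_{H^1}\le C|\varepsilon|$, with $C$ independent of $t_1$ and $\varepsilon$. By the Gagliardo-Nirenberg inequality, $\|\nabla(y^\varepsilon-y_u)\|_\infty\le\frac12$ on $[0,t_1]$ if $|\varepsilon|$ is small. Thus $\|\nabla y^\varepsilon\|_\infty$ never reaches $L$, and Proposition \ref{local} gives the result.
\end{proof}

\section{Adjoint equation}

Let $y\in C(\bar I;Y)$ and $f\in L^2(Q)$. We consider (\ref{adj}) with $y$ and $f$ in place of $\bar y$ and $\bar y-y_d$, in the variational form used in \cite{AC15}.

\begin{definition}
A solution of the adjoint equation is a function $p\in L^\infty(I;W)\cap H^1(I;V)$ such that $p(T)=0$ and, for almost every $t$,
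\begin{equation}\label{adjweak}
-\langle\partial_tp,z\rangle_\alpha+\nu a(p,z)+(\bS z,[p,y])+(\bS y,[p,z])=(f,z)\qquad\mbox{for all }z\in W.
\end{equation}
\end{definition}

\begin{proposition}\label{adjex}
For $\alpha>0$ and $\nu\ge0$, the adjoint equation has a unique solution, and $p\in C(\bar I;W)$. If moreover $f\in L^1(I;L^s)$, then $p\in C(\bar I;W^{2,s})$.
\end{proposition}
\begin{proof}
The difference $p$ of two solutions satisfies $-\frac12\frac d{dt}|p|_\alpha^2+\nu a(p,p)+N(p,y)=0$. It vanishes by (\ref{N1}) and Gronwall's lemma.

For existence, set $\zeta(t)=p(T-t)$, $\hat y(t)=-y(T-t)$ and $\hat f(t)=f(T-t)$. By Lemma \ref{cyclic}, (\ref{adjweak}) is equivalent to
$$\langle\partial_t\zeta,z\rangle_\alpha+\nu a(\zeta,z)+(\bS\zeta,[z,\hat y])=(G,z),\qquad G=\hat f+R(\hat y,\zeta).$$
By Lemma \ref{H2id}, it suffices to find $v=\bS\zeta$ solving (\ref{T}) with velocity $\hat y$, with $v_0=0$ and with
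\begin{equation}\label{gadj}
g=\bP\hat f+\bP R(\hat y,\bS^{-1}v)+\kappa\bS^{-1}v.
\end{equation}
Let $q=2$, or $q=s$ if $f\in L^1(I;L^s)$. By (\ref{stokes}) and (\ref{R}), the last two terms define bounded linear operators of $v\in H_q$, depending continuously on $t$. Inserting (\ref{gadj}) in (\ref{duhamel}) gives a linear Volterra equation with bounded kernel in $C(\bar I;H_q)$. It is solved by successive approximations.
\end{proof}

For a regular control $u$, we denote by $p_u$ the solution corresponding to $y=y_u$ and $f=y_u-y_d$.

\begin{proposition}\label{adjunif}
Let $\nu>0$, $\alpha\le\alpha_1$ and $u\in B_{\alpha,\rho}$. Then
\begin{equation}\label{punif}
\sup_IE(p_u)+\|p_u\|^2_{L^2(I;H^2)}\le K.
\end{equation}
If $y_d\in L^1(I;L^r)$, then also $\alpha\sup_I\|p_u\|_{2,s}\le K$.
\end{proposition}
\begin{proof}
We keep the notation of the previous proof.

{\it Step 1. Estimate of $E(\zeta)$.} Apply (\ref{Eid}) with velocity $\hat y$. By (\ref{N1}), (\ref{R}) and the Sobolev embeddings, its right-hand side is at most
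$$c\|\hat f\|_2\|\zeta\|_{H^2}+c\|\hat y\|_{H^2}\|\zeta\|_{H^1}\|\zeta\|_{H^2}+c\alpha\|\hat y\|_{2,s}\|\zeta\|_{H^2}^2.$$
Since $\alpha\|\hat y\|_{2,s}\le K\alpha^\theta$, the last term is absorbed when $\alpha_1$ is small. Hence
$$\tfrac d{dt}E(\zeta)+\tfrac\nu c\|\zeta\|_{H^2}^2\le K\|\hat f\|_2^2+K\big(1+\|\hat y\|_{H^2}^2\big)E(\zeta).$$
Estimate (\ref{punif}) follows from (\ref{unif}) and Gronwall's lemma.

{\it Step 2. Estimate in $W^{2,s}$.} By (\ref{T2}), (\ref{gadj}), (\ref{R}) and (\ref{stokes2}),
$$\tfrac d{dt}\|v\|_s+\kappa\|v\|_s\le c\|\hat y\|_{2,s}\big(\|v\|_s+\|\zeta\|_s\big)+\kappa\|\zeta\|_s+c\|\hat f\|_s+c\|\hat y\|_{H^2}\|\zeta\|_{H^2}.$$
For small $\alpha_1$ we have $c\|\hat y\|_{2,s}\le K\alpha^{\theta-1}\le\kappa/2$. The time integral of the last two terms is at most $K$. Therefore $\|v(t)\|_s\le3\sup_I\|\zeta\|_s+K\le K$, and we conclude by (\ref{stokes2}).
\end{proof}

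We close the section with an exact expansion of the cost, which avoids solving the linearized equation. A similar duality computation for $H^3$ states is made in \cite{ACC22}. For regular $u$, write $j_\alpha(u)=J(u,y_u)$.

\begin{proposition}\label{expansion}
Let $u$ be regular.
\begin{itemize}
\item[\rm(i)] For $\alpha>0$, $\nu\ge0$ and $w\in\cU$, we have $\frac d{d\varepsilon}j_\alpha(u+\varepsilon w)\big|_{\varepsilon=0}=\int_0^T(p_u+\lambda u,w)\,dt$.
\item[\rm(ii)] Let $\nu>0$, $y_d\in L^1(I;L^r)$, $\alpha\le\alpha_1$ and $u\in B_{\alpha,\rho}$. There is $M>0$, depending on $\rho$ and on the data but not on $\alpha$ or $u$, such that
\begin{equation}\label{semi}
J(u+w,\tilde y)\ge j_\alpha(u)+\int_0^T(p_u+\lambda u,w)\,dt+\tfrac\lambda2\|w\|_{2,Q}^2-M|w|_*^2
\end{equation}
whenever $w\in L^2(Q)$ and $\tilde y$ is a solution with control $u+w$.
\end{itemize}
\end{proposition}
\begin{proof}
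Let $\tilde y$ be a solution with control $u+w$, and put $\delta=\tilde y-y_u$ and $p=p_u$. Take $\phi=p$ in (\ref{diff}) and $z=\delta$ in (\ref{adjweak}), subtract, and integrate in time. As $\delta(0)=p(T)=0$, we obtain
$$\int_0^T(y_u-y_d,\delta)\,dt=\int_0^T\big((w,p)+N(\delta,p)\big)dt.$$
Consequently
\begin{equation}\label{exact}
J(u+w,\tilde y)-j_\alpha(u)=\int_0^T(p+\lambda u,w)\,dt+\tfrac12\|\delta\|_{2,Q}^2+\tfrac\lambda2\|w\|_{2,Q}^2+\int_0^TN(\delta,p)\,dt.
\end{equation}
For (i), replace $w$ by $\varepsilon w$. By Propositions \ref{stab} and \ref{open}, $\|\delta\|_{H^1}\le C|\varepsilon|$ and $\|\delta\|_{H^2}\le C$. By (\ref{N2}), the last three terms of (\ref{exact}) are $O(|\varepsilon|^{3/2})$.

For (ii), (\ref{N1}) and Proposition \ref{adjunif} give $|N(\delta,p)|\le K\|\delta\|_{H^1}^2$. It remains to apply Proposition \ref{stab}(ii).
\end{proof}

\section{Proof of the main results}

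\begin{lemma}\label{lsc}
Let $U\subset L^2(Q)$ be a bounded closed convex set of regular controls whose states are bounded in $C(\bar I;Y)$. Then $j_\alpha$ is weakly sequentially lower semicontinuous on $U$.
\end{lemma}
\begin{proof}
Let $u_k\rightharpoonup u$ in $U$. By (\ref{weak}), the states $y_k$ are bounded in $L^\infty(I;W)\cap H^1(I;V)$. Every subsequence has a further subsequence that converges to some $y$, weakly* in this space and strongly in $C(\bar I;W^{1,4})$. Then $[\phi,y_k]\to[\phi,y]$ in $C(\bar I;L^2)$ for $\phi\in V$, so we can pass to the limit in (\ref{weak}). By Proposition \ref{stab}(i), $y=y_u$. Thus $y_k\to y_u$ in $L^2(Q)$, and the claim follows.
\end{proof}

\noindent{\bf Proof of Theorem \ref{main1} under (H1) or (H2).}
Under (H1) we use Proposition \ref{globalH1}. Under (H2) we choose $\rho$, and then $\alpha_0\le\alpha_1$, so that $U_{ad}\subset B_{\alpha,\rho}$ for $\alpha\le\alpha_0$, and we use Proposition \ref{globalH2}. In both cases Lemma \ref{lsc} applies to $U_{ad}$. By Proposition \ref{stab}(i), the admissible pairs are exactly the pairs $(u,y_u)$ with $u\in U_{ad}$. Hence $(P_\alpha)$ has a solution. For any solution, Proposition \ref{adjex} provides $\bar p$, and Proposition \ref{expansion}(i) with $w=v-\bar u$ gives (\ref{vi}). Under (H2), the uniform bounds are (\ref{unif}) and (\ref{punif}).\hfill$\Box$\medskip

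\noindent{\bf Proof of Theorem \ref{main1} under (H3).} There are four steps.

{\it Step 1. Choice of the constants.} By (\ref{energy}), there is a nondecreasing function $F$, independent of $\alpha\le1$, such that $\frac12\|y-y_d\|_{2,Q}^2\le F(\|u\|_{2,Q})$ for all admissible pairs. Let $u_*=\Pi0$, and define in this order
$$J_*=F(\|u_*\|_{2,Q})+\tfrac\lambda2\|u_*\|^2_{2,Q},\qquad\rho_1=\sqrt{2J_*/\lambda},\qquad\rho=1+\sqrt{2(F(\rho_1)+J_*)/\lambda}.$$
Let $\alpha_1$ and $M$ correspond to this $\rho$. By (\ref{punif}), there is $K_1$ such that
\begin{equation}\label{K1}
\|p_u\|_{L^2(I;H^2)}+M\|\bG w\|_{L^2(I;H^2)}\le\lambda K_1
\end{equation}
whenever $\alpha\le\alpha_1$, $u\in B_{\alpha,\rho}$ and $\|w\|_{2,Q}\le2\rho$. By (H3), we can choose $\alpha_0\in]0,\alpha_1]$ such that
\begin{equation}\label{a0}
m(\Pi g)\le\alpha_0^{-1/2}\qquad\mbox{whenever }\|g\|_{L^2(I;H^2)}\le K_1.
\end{equation}
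Fix $\alpha\le\alpha_0$ and consider the closed convex sets
$$U'=\{v\in U_{ad}\mid m(v)\le\alpha^{-1/2}\},\qquad U=U_{ad}\cap B_{\alpha,\rho}.$$
We have $u_*\in U$. By Proposition \ref{globalH2} and Lemma \ref{lsc}, $j_\alpha$ attains its minimum on $U$, and $\min_Uj_\alpha\le J_*$.

We claim that for every admissible pair $(\tilde u,\tilde y)$ with $J(\tilde u,\tilde y)\le J_*$ there is $u\in U$ such that
\begin{equation}\label{claim}
j_\alpha(u)+\tfrac\lambda2\|\tilde u-u\|_{2,Q}^2\le J(\tilde u,\tilde y).
\end{equation}
Fix such a pair, and note that $\|\tilde u\|_{2,Q}\le\rho_1$.

{\it Step 2. A regular competitor.} Let $\hat u$ minimize the strongly convex functional $\frac\lambda2\|v\|_{2,Q}^2+\frac M2|v-\tilde u|_*^2$ on $U_{ad}$. Comparison with $v=\tilde u$ gives
\begin{equation}\label{hat}
\tfrac\lambda2\|\hat u\|_{2,Q}^2+\tfrac M2|\hat u-\tilde u|_*^2\le J_*,
\end{equation}
so $\|\hat u\|_{2,Q}\le\rho_1$. The optimality condition for $\hat u$ reads $\hat u=\Pi\big(\frac M\lambda\bG(\tilde u-\hat u)\big)$. By (\ref{K1}) and (\ref{a0}), $\hat u\in U$.

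{\it Step 3. The penalized problem.} By Lemma \ref{lsc}, the functional $j_\alpha(v)+\frac M2|v-\tilde u|_*^2$ has a minimizer $u$ on $U$. By (\ref{hat}), its value at $\hat u$ is at most $F(\rho_1)+J_*$, a number independent of $M$. Hence $\|u\|_{2,Q}\le\rho-1$. For every $v\in U'$ we thus have $u+\varepsilon(v-u)\in U$ for small $\varepsilon>0$. Proposition \ref{expansion}(i) gives
\begin{equation}\label{vipen}
\int_0^T\big(p_u+\lambda u-M\bG(\tilde u-u),\,v-u\big)\,dt\ge0\qquad\mbox{for all }v\in U'.
\end{equation}
This says that $u$ is the projection onto $U'$ of $g=\frac1\lambda\big(M\bG(\tilde u-u)-p_u\big)$. By (\ref{K1}) and (\ref{a0}), the projection $\Pi g$ onto the larger set $U_{ad}$ already lies in $U'$. Therefore $u=\Pi g$, and (\ref{vipen}) holds for all $v\in U_{ad}$. Taking $v=\tilde u$ and $w=\tilde u-u$, we get
$$\int_0^T(p_u+\lambda u,w)\,dt\ge M|w|_*^2.$$
Together with (\ref{semi}), this proves (\ref{claim}).

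{\it Step 4. Conclusion.} By (\ref{claim}), $\inf(P_\alpha)=\min_Uj_\alpha$, so $(P_\alpha)$ has a solution. Let $(\bar u,\bar y)$ be any solution, and apply Steps 2 and 3 to it. Then (\ref{claim}) forces $u=\bar u$. Hence $\bar u\in B_{\alpha,\rho}$, and $\bar y=y_{\bar u}$ by Proposition \ref{stab}(i). The identity $u=\Pi g$ becomes $\bar u=\Pi(-\bar p/\lambda)$, which is (\ref{vi}). The remaining assertions follow from Propositions \ref{globalH2}, \ref{adjex} and \ref{adjunif}.\hfill$\Box$\medskip

For Theorem \ref{main2} we recall some classical facts on the plane Navier-Stokes equations with $\nu>0$ (see \cite{T77}, \cite{AT90} and, for the slip condition, \cite{CMR98}). For both boundary conditions they follow from Galerkin's method in the eigenfunctions of $\bA$. Set
$$Z=L^2(I;W)\cap H^1(I;H)\subset C(\bar I;V),\qquad\ell_y(z,\phi)=b(y,z,\phi)+b(z,y,\phi).$$
For $u\in L^2(Q)$ there is a unique state $y^0_u\in Z$. The map $u\mapsto y^0_u$ is bounded on bounded sets, and it takes weakly convergent sequences to sequences converging in $L^2(Q)$. For $y$ in a bounded subset of $L^2(I;W)$ and $w\in L^2(Q)$, the problems
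\begin{align}
(\partial_tz,\phi)+\nu a(z,\phi)+\ell_y(z,\phi)&=(w,\phi)\quad\mbox{for all }\phi\in V,\qquad z(0)=0,\label{oseen1}\\
-(\partial_t\xi,\phi)+\nu a(\xi,\phi)+\ell_y(\phi,\xi)&=(w,\phi)\quad\mbox{for all }\phi\in V,\qquad\xi(T)=0\label{oseen2}
\end{align}
have unique solutions in $Z$, of norm at most $K\|w\|_{2,Q}$. The adjoint state $p^0_u$ solves (\ref{oseen2}) with $y=y_u^0$ and $w=y^0_u-y_d$. The functional $j_0(u)=J(u,y_u^0)$ has gradient $p^0_u+\lambda u$.

\begin{proposition}\label{rate}
Let $\nu>0$, $\alpha\le\alpha_1$, $u\in B_{\alpha,\rho}$ and $\|v\|_{2,Q}\le\rho$. Then
$$\|y_u-y^0_v\|_{2,Q}+\|p_u-p^0_v\|_{2,Q}\le K\big(\alpha+\|u-v\|_{2,Q}\big).$$
\end{proposition}
\begin{proof}
We argue by duality. Put $y=y_u$, $p=p_u$, $\delta=y-y_v^0$ and $y^m=\frac12(y+y^0_v)$. For $\phi\in V$,
$$(\partial_t\delta,\phi)+\nu a(\delta,\phi)+\ell_{y^m}(\delta,\phi)=(u-v,\phi)-\alpha a(\partial_ty,\phi)-\alpha(\bA y,[\phi,y]).$$
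Take for $\phi$ the solution $\xi$ of (\ref{oseen2}) with velocity $y^m$ and right-hand side $\delta$. Integration by parts in time gives
$$\|\delta\|_{2,Q}^2=\alpha a(y_0,\xi(0))+\int_0^T\big((u-v,\xi)+\alpha(\bA y,\partial_t\xi-[\xi,y])\big)dt.$$
We have $\|[\xi,y]\|_2\le c\|\xi\|_{H^1}\|y\|_{H^2}$ and $\|\xi\|_Z\le K\|\delta\|_{2,Q}$. The estimate for $\delta$ follows from (\ref{unif}).

Next let $w\in L^2(Q)$, and let $z$ solve (\ref{oseen1}) with velocity $y^0_v$. Test its equation with $p-p^0_v$, and test both adjoint equations with $z$. Since $(z,[p,y])+(y,[p,z])=\ell_y(z,p)$ and $z(0)=p(T)=0$, we obtain
$$\int_0^T(w,p-p_v^0)\,dt=\int_0^T\Big((\delta,z)-\ell_\delta(z,p)-\alpha\big((\bA p,\partial_tz)+(\bA z,[p,y])+(\bA y,[p,z])\big)\Big)dt.$$
Here $|\ell_\delta(z,p)|=|b(\delta,z,p)-b(z,p,\delta)|\le c\|\delta\|_2\|z\|_{H^2}\|p\|_{H^1}$. The last two scalar products are bounded by $c\|p\|_{H^1}\|y\|_{H^2}\|z\|_{H^2}$. By (\ref{unif}) and (\ref{punif}), the right-hand side is at most $K(\|\delta\|_{2,Q}+\alpha)\|w\|_{2,Q}$.
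\end{proof}

\noindent{\bf Proof of Theorem \ref{main2}.}
The direct method shows that $\mathcal O\ne\emptyset$. Let $\rho$ be as in the proof of Theorem \ref{main1}, so that $\bar u_\alpha\in B_{\alpha,\rho}$. We also have $\mathcal O\subset B_{\alpha,\rho}$ for small $\alpha$. This is clear under (H2). Under (H3), (\ref{energy}) holds for $\alpha=0$, so every $\bar u\in\mathcal O$ satisfies $j_0(\bar u)\le J_*$ and $\|\bar u\|_{2,Q}\le\rho$. Since $\bar u=\Pi(-p^0_{\bar u}/\lambda)$, the function $m$ is bounded on $\mathcal O$.

Put $h_\alpha=j_0-j_\alpha$. By Proposition \ref{rate}, Proposition \ref{expansion}(i) and the mean value theorem on segments,
\begin{equation}\label{lip}
|h_\alpha(u)|\le K\alpha,\qquad|h_\alpha(u)-h_\alpha(v)|\le K\alpha\|u-v\|_{2,Q}\qquad\mbox{for }u,v\in B_{\alpha,\rho}.
\end{equation}
Both minima are attained in $U_{ad}\cap B_{\alpha,\rho}$, so the first estimate gives (i). It also gives $j_0(\bar u_\alpha)\to\min(P_0)$.

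Let $\lambda>0$. Every minimizing sequence of $(P_0)$ has a subsequence converging weakly to a point of $\mathcal O$. Along it the tracking terms converge, hence so do the norms of the controls, and the convergence is strong. This proves (ii) and shows that $\mathcal O$ is compact.

For (iii) we use a standard perturbation argument (cf.\ \cite[Proposition 4.32]{BS00}). Let $\bar u\in\mathcal O$ be nearest to $\bar u_\alpha$. By (ii), the growth condition applies to $\bar u_\alpha$ for small $\alpha$. Since $j_\alpha(\bar u_\alpha)\le j_\alpha(\bar u)$, (\ref{lip}) yields
$$\gamma\|\bar u_\alpha-\bar u\|_{2,Q}^2\le j_0(\bar u_\alpha)-j_0(\bar u)\le h_\alpha(\bar u_\alpha)-h_\alpha(\bar u)\le K\alpha\|\bar u_\alpha-\bar u\|_{2,Q}.$$
The estimates for the states and the adjoint states follow from Proposition \ref{rate}.\hfill$\Box$

\begin{remark}\label{sharp}\rm
The rate $\alpha$ is attained. Let $\Omega$ be the unit disk and $\nu>0$. Let $e=\varphi(|x|)x^\perp$ be an eigenfunction of $\bA$ with eigenvalue $\mu>0$ and $\|e\|_2=1$. Take $y_0=0$, $y_d=e$ and $U_{ad}=\{ke\mid k\in[-1,1]\}$. The nonlinear term is a gradient, so the state of $ke$ is $k\omega_\alpha(t)e$, where
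$$\omega_\alpha(t)=\tfrac1{\nu\mu}\Big(1-\exp\big(-\tfrac{\nu\mu t}{1+\alpha\mu}\big)\Big),\qquad\partial_\alpha\omega_\alpha(t)<0\ \mbox{ for }t>0.$$
The cost is a strictly convex quadratic function of $k$, so the growth condition holds. For large $\lambda$ the minimizer is $k_\alpha=\int_I\omega_\alpha\big/\big(\lambda T+\int_I\omega_\alpha^2\big)$, and $\partial_\alpha k_\alpha<0$ at $\alpha=0$. The derivative of the optimal value at $\alpha=0$ is $k_0\int_I(k_0\omega_0-1)\,\partial_\alpha\omega_\alpha|_{\alpha=0}\,dt$, which is positive for large $\lambda$.
\end{remark}

\end{document}
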